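# THE OPTIMAL TRADE-OFF BETWEEN DEPENDENCY VIOLATIONS AND PARALLELISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependency-structured generation attaches a prerequisite graph to each sequence and reports two numbers for a parallel decoder: the tokens committed per round, and the fraction of edges whose dependent is committed no later than its prerequisite. We ask how small the second can be for a given value of the first, and whether seeing the graph helps. For weighted left-to-right graphs on $L$ positions decoded in $T$ rounds, the optimal worst-case violation rate is $(1+o(1))\,c(L/T)/\ln(L-T)$ whenever $T$ and $L-T$ grow. The function $c$ is explicit, with $c(2)=1/2$, $c(3)=1-\ln(4/3)$, and $c(S)=\frac12\ln S+O(1)$. A random schedule that never consults the graph attains this rate. The result improves Valiant's 1977 depth-reduction lemma and determines its best possible constant. For unweighted graphs with at most $d$ parents per token, the optimal rate is smaller by the factor $1-1/d$, for parallelism from any constant above one up to $L^{o(1/\ln\ln L)}$. This also determines the optimal depth-robustness of bounded-indegree graphs in that range. For example, reducing an $L$-vertex graph of indegree two to depth $L/2$ takes $(\frac12+o(1))L/\ln L$ vertex deletions in the worst case.

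## 1 INTRODUCTION

A parallel decoder cannot always wait for a token's prerequisites. If the dependency graph contains a path through all $L$ positions, any decoder that finishes in fewer than $L$ rounds violates an edge. MAPLE (Anonymous, 2027) makes this tension measurable. It extracts left-to-right dependency graphs with at most eight parents per token, trains a masked diffusion language model to respect them, and decodes without them. Its evaluation reports fewer violated edges at comparable parallelism.

That evaluation leaves open which combinations of the two numbers are attainable. Simple graphs are misleading here. A path can be decoded twice as fast by running its halves side by side, which violates one edge, but the same schedule may violate many edges that join the halves. A hard graph must obstruct such shortcuts at every length scale. A decoder that cannot see the graph must hedge over all scales.

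We solve this problem to leading order. For constant parallelism $S$, an optimal schedule is a *random wavefront*. It divides the sequence into runs of a randomly chosen common length, decodes each run from left to right, and starts a run when its predecessor is about a $1/S$ fraction complete. No schedule does better in the worst case, even with full knowledge of the graph. The proof deforms an arbitrary schedule linearly into the left-to-right one. Violated pairs are the only pairs that can collide during the deformation, while a shortage of rounds forces many collisions at every moment.

The question has a classical counterpart, since deleting the violated edges of a $T$-round schedule leaves a graph of depth at most $T$. Valiant's lemma achieves depth $L/S$ by deleting a fraction $\ln S/\ln L$ of the edges. For fixed $S$, depth-robust graphs show that $1/\ln L$ is the right order. To our knowledge, the leading constant was not known for any fixed $S>1$. We replace $\ln S$ by the optimal function $c(S)$, and then find the optimal constant for each fixed indegree.

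## 2 A SCHEDULING FORMULATION OF DEPENDENCY VIOLATIONS

Write $[L]=\{1,\dots,L\}$ and $a_+=\max(a,0)$. The *depth* of a directed acyclic graph (DAG) is the largest number of vertices on a directed path. The *level* of a vertex is the largest number of vertices on a path ending there.

### 2.1 PRELIMINARY: VIOLATIONS AS DEPTH REDUCTION

A *$T$-round schedule* is a map $f:[L]\to[T]$ giving the round in which each position is committed. We assume $1\le T<L$ and call $S=L/T$ the *parallelism*. As in MAPLE's evaluation, an edge $j\to i$ is *violated* if $f(j)\ge f(i)$. Every run of a $T$-round decoder without remasking produces such a map, however the decoder chooses its positions.

The unviolated edges form a graph of depth at most $T$. Conversely, if deleting some edges leaves depth at most $T$, the levels of the remaining graph form a schedule that violates only deleted edges. Thus the least number of violations, $e_T(G)$, is also the least number of edge deletions that reduce $G$ to depth at most $T$. When $L$ and $S$ are powers of two, Valiant's lemma states that every DAG of depth at most $L$ satisfies

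$$e_T(G)\le \frac{\ln S}{\ln L}\,|E(G)|. \tag{1}$$

### 2.2 GRAPH-AWARE AND GRAPH-FREE SCHEDULES

A *weighted left-to-right graph* is a probability distribution $\pi$ on pairs $j<i$ in $[L]$. Define

$$v(L,T):=\max_{\pi}\ \min_{f:[L]\to[T]}\ \Pr_{(j,i)\sim\pi}\big[f(j)\ge f(i)\big]. \tag{2}$$

Here the schedule is chosen after the graph. By von Neumann's minimax theorem, $v(L,T)$ is also the least number such that some random $T$-round schedule violates every pair $j<i$ with probability at most that number. We call such a schedule *graph-free*. Applying it to the levels of an arbitrary DAG of depth at most $L$ gives

$$e_T(G)\le v(L,T)\,|E(G)|. \tag{3}$$

## 3 THE OPTIMAL TRADE-OFF: INEQUALITY AND SCHEDULE

The answer is expressed through the function

$$c(S):=\int_{1/S}^{1}\varphi(y)\,dy,\qquad \varphi(y):=\frac{\sum_{m\ge1}(1-my)_+}{1-y}. \tag{4}$$

The numerator of $\varphi$ has fewer than $1/y$ nonzero terms, the largest being $1-y$. By comparison with an integral, it differs from $1/(2y)$ by at most one. Hence

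$$1\le\varphi(y)\le \frac1y,\qquad c(S)\ge1-\frac1S,\qquad c(S)=\tfrac12\ln S+O(1). \tag{5}$$

The middle inequality is an equality for $S\le2$.

### 3.1 AN OVERLAP INEQUALITY

Give a pair at distance $\ell\ge1$ the weight

$$w_\ell:=\int_{-1}^{1}\frac{1-|u|}{\ell-u}\,du=(\ell+1)\ln(\ell+1)-2\ell\ln\ell+(\ell-1)\ln(\ell-1), \tag{6}$$

where $0\ln0=0$. These weights decrease, satisfy $w_1<2$, and are asymptotic to $1/\ell$. Their sums telescope:

$$\sum_{\ell=1}^{k}w_\ell=(k+1)\ln(k+1)-k\ln k\le1+\ln(k+1). \tag{7}$$

We allow real labels and a subset of positions because Section 4 needs both.

**Proposition 1 (Overlap inequality).** *Let $U\subseteq[N]$, let $1\le Y<N$, and let $F:U\to[1,Y]$. Then*

$$W(F):=\sum_{\substack{j<i\text{ in }U\\ F(i)<F(j)+1}}w_{i-j}\ \ge\ \int_Y^N\frac{\sum_{m\ge1}(|U|-my)_+}{N-y}\,dy. \tag{8}$$

*In particular, every $T$-round schedule on $[L]$ violates pairs of total weight at least $L\,c(L/T)$.*

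Appendix A gives the proof.

### 3.2 THE RANDOM WAVEFRONT

Fix $\theta\in(0,1)$ and integers $1\le q_0<Q$, and put $\sigma=1-\theta$. Draw $y$ with density proportional to $1/y$ on $[q_0,Q)$ and set $q=\lfloor y\rfloor$. Independently draw $\xi$ uniformly from $[0,1)$. Up to an additive constant, the *random wavefront* is

$$f(i):=i-q\left\lfloor \frac{\sigma i}{q}+\xi\right\rfloor. \tag{9}$$

For example, $\theta=1/2$, $q=3$ and $\xi=0$ give the rounds

$$1,2,3,4,5\ \mid\ 3,4,5,6,7,8\ \mid\ 6,7,8,9,10,11\ \mid\ \cdots.$$

**Proposition 2 (Wavefront guarantee).** *The random wavefront uses at most $\theta L+Q$ rounds. For every $j<i$,*

$$\Pr[f(j)\ge f(i)]\le\Big(1+\frac{2}{\theta q_0}\Big)\frac{c(1/\theta)}{\ln(Q/q_0)}. \tag{10}$$

*For $i=j+1$, this probability is also at most $1/q_0$.*

Appendix B gives the proof.

### 3.3 MINIMAX OPTIMALITY

The two propositions produce the same function $c$, which determines the trade-off.

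**Theorem 1 (Optimal violation rate).** *For all $1\le T<L$,*

$$v(L,T)\ge\frac{c(L/T)}{1+\ln(L-T+1)}. \tag{11}$$

*If $T\to\infty$ and $L-T\to\infty$, then*

$$v(L,T)=(1+o(1))\,\frac{c(L/T)}{\ln(L-T)}, \tag{12}$$

*and explicit graph-free schedules attain this rate.*

The wavefront is optimal when $S=L^{o(1)}$. When $S=L^\gamma$ with $0<\gamma<1$, the rate tends to $\gamma/2$ and is attained by a randomized form of Valiant's construction. Through Equation 3, the theorem improves Equation 1 for every DAG: halving a depth of $L$ costs at most a fraction $(\frac12+o(1))/\ln L$ of the edges. The proof appears in Appendix C.

## 4 THE OPTIMAL TRADE-OFF: SPARSE GRAPHS

The lower bound in Theorem 1 uses a dense weighted graph. Extracted graphs are unweighted and have few parents per token, so a graph-aware schedule could try to steer around individual edges. The next theorem determines how much sparsity helps.

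Let $r_T(G)$ be the least number of *vertices* whose deletion leaves depth at most $T$. Deleting the head of each violated edge shows that $r_T(G)\le e_T(G)$. Let $\mathcal G_{L,d}$ be the set of DAGs on $L$ vertices with at least one edge and indegree at most $d$.

**Theorem 2 (Bounded indegree).** *Fix $d\ge2$. Let $L\to\infty$, and suppose that $S=L/T$ satisfies $\liminf S>1$ and $\ln S=o(\ln L/\ln\ln L)$. Then*

$$\max_{G\in\mathcal G_{L,d}}r_T(G)\ \sim\ \max_{G\in\mathcal G_{L,d}}e_T(G)\ \sim\ (d-1)\,c(S)\,\frac{L}{\ln L}, \tag{13}$$

*and*

$$\max_{G\in\mathcal G_{L,d}}\frac{e_T(G)}{|E(G)|}\ \sim\ \Big(1-\frac1d\Big)\frac{c(S)}{\ln L}. \tag{14}$$

Thus a graph-aware schedule can protect one parent per token at negligible cost, and in the worst case every other parent costs the full rate of Theorem 1. A cap of eight parents lowers the optimal rate by one eighth. Letting $d$ grow slowly shows that, in this range of $S$, unweighted graphs attain Equation 12.

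The lower bound is the harder direction. Its graph consists of short blocks that keep a nearly spanning path after deletions, joined by random edges with length distribution $w$. The paths let us summarize any schedule by few enough numbers for a union bound. Proposition 1 then forces many reversed edges, and a matching argument shows that almost every one requires its own deletion. Appendices D and E give the proof.

## 5 RELATED WORK

**Depth reduction.** Equation 1 is due to Valiant (1977), building on Erdős et al. (1975). Multiscale graphs on which coarse orderings perform poorly appear in work on maximum acyclic subgraphs (Charikar et al., 2007; Guruswami et al., 2008). The closest sharp result we know is that of Reiher et al. (2025), which in our notation gives $v(L,T)\to(T+1)/(2T)$ for fixed $T$. Theorem 1 treats growing $T$. Kenkre et al. (2015) and Kalantarzadeh et al. (2025) study the different problem of approximating the optimum on a given graph. Wavefront execution is a standard scheduling device (Lamport, 1974).

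**Depth-robust graphs.** Erdős et al. (1975) and Schnitger (1983) constructed sparse graphs whose depth is expensive to reduce. Alwen et al. (2017b) obtained indegree two with depth $\Omega(L)$ after $\Omega(L/\log L)$ deletions. DRSample (Alwen et al., 2017a) achieves this with random edges of roughly log-uniform length. These results match Equation 1 up to constant factors, and Blocki & Smearsoll (2026) describe strong concrete guarantees for sparse graphs as a longstanding challenge. Our construction borrows three devices from this literature: log-uniform lengths, indegree reduction by paths, and the local-expander argument of Alwen et al. (2018). The new ingredients are the overlap inequality and a way to transfer it to sparse graphs without losing a constant factor.

**Parallel diffusion decoding.** Wen et al. (2026) bound the rounds needed for accurate sampling, and Tsui et al. (2026) relate schedules of zero dependence cost to treedepth. Their costs are information-theoretic. We study MAPLE's edge count, which does not by itself bound sampling error.

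## 6 NUMERICAL VALUES

Table 1 evaluates the bounds, including at MAPLE's block length of 64.

Table 1: Leading constants and finite-length bounds.

| Parallelism $S$ | Valiant's constant $\ln S$ | Optimal constant $c(S)$ | Lower bound on $v(64,64/S)$, Eq. 11 | Upper bound, Eq. 1 |
|---|---|---|---|---|
| 2 | 0.693 | 0.500 | 11.1% | 1/6 |
| 4 | 1.386 | 0.859 | 17.5% | 1/3 |
| 8 | 2.079 | 1.208 | 23.9% | 1/2 |

**Scope.** The improved upper bounds and Theorem 2 are asymptotic, and we do not claim that they are accurate at length 64. The graph-free guarantee requires the graph to be independent of the schedule's random choices. This can fail when the graph is extracted from the output of an inexact sampler. The lower bounds concern a fixed worst-case graph and hold for every run of every $T$-round decoder without remasking.

## 7 CONCLUSION

One explicit function governs the worst-case trade-off between dependency violations and parallelism. For weighted left-to-right graphs, knowing the graph gives no worst-case advantage. With at most $d$ parents per token, the best graph-aware rate is smaller by the factor $1-1/d$. A reported violation rate can therefore be compared with a graph-free schedule at the same parallelism. The same results give sharp constants for depth reduction and for depth-robustness. We have not determined the bounded-indegree constant beyond the range of Theorem 2, and our extremal sparse graphs are random rather than explicit.

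## A Proof of Proposition 1

For $0\le t<1$, set

$$F_t(i)=(1-t)F(i)+ti,\qquad Y_t=(1-t)Y+tN.$$

The unit intervals $(F_t(i)-1,F_t(i)]$, for $i\in U$, lie in $(0,Y_t]$. Their total pairwise overlap is

$$P(t):=\sum_{j<i\text{ in }U}\big(1-|F_t(i)-F_t(j)|\big)_+.$$

We bound $\int_0^1P(t)\,dt/(1-t)$ from both sides.

**Few rounds force overlap.** Let $\nu(z)$ count the intervals containing $z$, so that $\int\nu=|U|$. Every integer $\nu\ge0$ satisfies $\binom\nu2=\sum_{m\ge1}(\nu-m)_+$. Therefore

$$P(t)=\sum_{m\ge1}\int_0^{Y_t}(\nu(z)-m)_+\,dz\ \ge\ \sum_{m\ge1}(|U|-mY_t)_+.$$

The substitution $y=Y_t$ gives $dt/(1-t)=dy/(N-y)$. Hence $\int_0^1P(t)\,dt/(1-t)$ is at least the right side of Equation 8.

**Only violated pairs overlap.** Fix $j<i$, put $\ell=i-j$, and let

$$u(t)=F_t(i)-F_t(j)=(1-t)u(0)+t\ell.$$

If $u(0)\ge1$, then $u(t)\ge1$ throughout, and the pair contributes nothing. Otherwise $u(0)<\ell$. Since $\ell-u(t)=(1-t)(\ell-u(0))$, we have $dt/(1-t)=du/(\ell-u)$. The pair contributes

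$$\int_{u(0)}^{\ell}\frac{(1-|u|)_+}{\ell-u}\,du\le w_\ell.$$

Summing over pairs proves Equation 8.

For the last assertion, take $U=[L]$, $N=L$ and $Y=T$, and rescale $y$ by $L$. For integer labels, $F(i)<F(j)+1$ is exactly a violation. □

## B Proof of Proposition 2

Equation 9 gives $\theta i-q\xi\le f(i)<\theta i-q\xi+q$. All values of $f$ thus lie among at most $\theta(L-1)+q+1\le\theta L+Q$ consecutive integers.

Fix $j<i$ and $q$, and put $\ell=i-j$ and $x=\ell/q$. Then $f(i)-f(j)=\ell-qJ$, where $J$ is the difference of the two floors. Because $\xi$ is uniform, $J$ takes values in $\{\lfloor\sigma x\rfloor,\lfloor\sigma x\rfloor+1\}$ and has mean $\sigma x$. The pair is violated exactly when $J\ge\lceil x\rceil$. Since $\sigma x<\lceil x\rceil$, this has probability

$$\psi(x):=\big(\sigma x-\lceil x\rceil+1\big)_+.$$

For $\ell=1$, this equals $\sigma/q\le1/q_0$.

**Averaging over scales.** Write

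$$\frac{\psi(x)}x=\int_0^\sigma\mathbf 1\{sx>\lceil x\rceil-1\}\,ds.$$

For fixed $s\in(0,1)$, the points $x\in(m-1,m]$ with $sx>m-1$ have measure $(1-m(1-s))_+/s$. These measures sum to $\varphi(1-s)$. By Fubini's theorem,

$$\int_0^\infty\psi(x)\,\frac{dx}{x}=\int_0^\sigma\varphi(1-s)\,ds=c(1/\theta). \tag{15}$$

**Rounding the scale.** On $(m-1,m]$, the function $\psi$ rises from $0$ to $(1-m\theta)_+$, after which it drops to $0$. By Equation 5, its total variation is at most $2\sigma/\theta\le2c(1/\theta)/\theta$. Comparing $\psi(\ell/\lfloor y\rfloor)$ with $\psi(\ell/y)$ on each unit interval gives

$$\int_{q_0}^{Q}\psi\big(\ell/\lfloor y\rfloor\big)\,\frac{dy}{y}\le\int_0^\infty\psi(\ell/y)\,\frac{dy}y+\frac{2c(1/\theta)}{\theta q_0}.$$

The first term on the right equals $c(1/\theta)$ by Equation 15. Dividing by $\ln(Q/q_0)$ proves Equation 10. □

## C Proof of Theorem 1

Put $k=L-T$.

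**Lower bound.** Give weight $w_{i-j}$ to each pair with $1\le i-j\le k$. By Equation 7, the total weight is at most $L(1+\ln(k+1))$. Given a schedule $f$, define

$$F(i):=\operatorname{median}\{i-k,\ f(i),\ i\}.$$

This is again a $T$-round schedule, since $\min(f(i),i)\le F(i)\le\max(i-k,f(i))$.

Let $j<i$. If $f(j)<f(i)$, all three arguments of the median increase from $j$ to $i$, so $F(j)<F(i)$. If $i-j>k$, then $F(j)\le j<i-k\le F(i)$. Every pair violated by $F$ therefore has length at most $k$ and is violated by $f$. By Proposition 1, these pairs have weight at least $Lc(S)$. This proves Equation 11.

For the upper bound, put $n=\min(T,k)$, which tends to infinity. By passing to subsequences, we may assume that $\ln S/\ln L$ converges.

**Upper bound when $\ln S=o(\ln L)$.** If $k\le T$, then $n=k$ and $S\le2$. Otherwise $n=T$ and $\ln n\sim\ln L\sim\ln k$. In both cases $\ln n\sim\ln k$ and $\ln S=o(\ln n)$. Apply Proposition 2 with

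$$Q=\lfloor n/\ln n\rfloor,\qquad q_0=\lceil S\ln^2n\rceil,\qquad\theta=(T-Q)/L. \tag{16}$$

The schedule uses at most $T$ rounds. Moreover, $\theta q_0\to\infty$ and $\ln(Q/q_0)\sim\ln k$. Equation 5 gives

$$0\le c(1/\theta)-c(S)\le\frac{Q}{T-Q}=o(n/T),\qquad c(S)\ge\frac{k}{k+T}\ge\frac n{2T}.$$

Thus $c(1/\theta)\sim c(S)$, and Equation 10 gives the claimed rate.

**Upper bound when $\ln S/\ln L$ has a positive limit.** Set

$$b=\lceil\log_2L\rceil,\qquad r=\lfloor\ln n\rfloor,\qquad s=b-\lfloor\log_2(T/r^2)\rfloor.$$

For large $n$ we have $0\le s\le b$, and $s\sim\log_2S$. Represent position $i$ by the $b$ binary digits of $i-1$. Choose a uniformly random cyclic window of $s$ digit places. In the usual linear order, the window consists of at most two runs.

Replace each run by one symbol from $[r]$. This symbol is the value of a uniformly random function applied to all the original digits from the most significant one through the end of that run. Schedule the resulting words in lexicographic order. There are at most $2^{b-s}r^2\le T$ words.

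Consider the most significant digit at which $j<i$ differ. If it lies outside the window, all earlier symbols agree and the pair is not violated. It lies inside with probability $s/b$. In that case, all symbols before its run agree, and the two symbols for its run are independent and uniform. The pair is then violated with probability at most $(1+1/r)/2$. The overall probability is at most

$$\frac sb\cdot\frac{1+1/r}{2}\sim\frac{\ln S}{2\ln L}\sim\frac{c(S)}{\ln k}.\qquad\square$$

## D A Robust Block

The following lemma is implicit in Alwen et al. (2018), who refine the local-expander argument of Erdős et al. (1975). We include a proof because we need a loss proportional to the number of deletions.

**Lemma 1 (Nearly spanning paths).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For each $n\ge2$, some left-to-right DAG $H$ on $[n]$ has indegree at most $C_\varepsilon\ln n$, and for every $R\subseteq[n]$ the graph $H-R$ has a path with at least $n-(1+\varepsilon)|R|$ vertices.*

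Put $\beta=\varepsilon/9$, $\gamma=1-3\beta$ and $\delta=\beta^2$.

**Construction.** We want the following expansion property. Whenever $A$ and $B$ lie in an interval of $r$ vertices, with $\max A<\min B$ and $|A|,|B|\ge\delta r$, there is an edge from $A$ to $B$.

Include all edges of length at most $\ln n$, which handles $r\le\ln n$. In addition, for each vertex $i$ and each $0\le s\le\lceil\log_2n\rceil$, draw $\lceil6/\delta^2\rceil$ parents independently and uniformly from $\{i-2^s,\dots,i-1\}$, ignoring draws below $1$.

For $r>\ln n$, use the scale $2^s\in[r,2r)$. Each draw by a vertex of $B$ lands in $A$ with probability at least $\delta/2$, so all of them miss with probability at most $e^{-3r}$. There are at most $n3^r\le(3e)^r$ choices of the interval and the two sets. Since $\sum_{r\ge1}(3e^{-2})^r<1$, a graph with the expansion property exists.

**Few vertices are bad.** Call $x$ *good* if $R$ has density at most $\gamma$ in every interval that starts or ends at $x$. In particular, good vertices lie outside $R$.

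Scanning from the left, we can cover all vertices that start an interval of density above $\gamma$ by disjoint such intervals. There are therefore at most $|R|/\gamma$ of these vertices. The same holds for vertices that end such an interval. Both sets contain $R$, so at most $(2/\gamma-1)|R|\le(1+\varepsilon)|R|$ vertices are not good.

**Good vertices are connected.** Fix a good vertex $x$. Call a vertex *unreached* if it lies outside $R$ and cannot be reached from $x$ in $H-R$. We show by induction that an interval of $r$ vertices starting at $x$ has at most $\beta r$ unreached vertices. This is clear for $r=1$.

Suppose the claim first fails at $r\ge2$, and put $r'=\lceil\beta r/2\rceil<r$. The first $r'$ vertices include at least $(1-\gamma-\beta)r'\ge\delta r$ reachable ones. They include at most $r'-1<\beta r/2$ unreached ones, so more than $\beta r/2\ge\delta r$ unreached vertices come later in the interval. Expansion gives an edge from a reachable vertex to an unreached one, a contradiction.

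The symmetric claim holds for intervals ending at a good vertex. Now let $x<y$ be good. At least a $3\beta$ fraction of $[x,y]$ lies outside $R$. At most a $2\beta$ fraction lies outside $R$ and either is unreachable from $x$ or cannot reach $y$. Hence $x$ reaches $y$. Concatenating paths between consecutive good vertices proves the lemma. □

## E Proof of Theorem 2

Write $\Lambda=\ln L$ and $c=c(S)$. By Equation 5, $c$ is bounded away from zero and $c=o(\Lambda/\ln\Lambda)$.

### E.1 Upper Bound

Apply the wavefront with the parameters of Equation 16 to the levels of $G$. Every edge is violated with probability at most $(1+o(1))c/\Lambda$.

Each non-source vertex has an incoming edge from the level immediately below its own. Designate one such edge per non-source vertex. A designated edge is violated with probability at most $1/q_0=o(c/\Lambda)$. The other edges number at most $(1-1/d)|E(G)|$. Taking expectations gives

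$$e_T(G)\le\Big(1-\frac1d+o(1)\Big)\frac c\Lambda\,|E(G)|.$$

Since $|E(G)|\le dL$ and $r_T(G)\le e_T(G)$, all three upper bounds follow.

For all three lower bounds, it suffices to construct, for each small fixed $\varepsilon>0$ and all large $L$, a graph $G\in\mathcal G_{L,d}$ with

$$r_T(G)\ge\big(1-O(\sqrt\varepsilon)\big)(d-1)\,cL/\Lambda. \tag{17}$$

Constants in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ depend only on a lower bound for $S-1$. Other asymptotic notation refers to $L\to\infty$ with $\varepsilon$ and $d$ fixed.

### E.2 The Graph

Put $K=\lceil1/\varepsilon\rceil$ and $g=\lceil\Lambda^3\rceil$. Let $H$ be the graph of Lemma 1 on $Kg$ vertices, and let $p=O(\ln\Lambda)$ be a positive integer bounding its indegree. Set $h=Kp$. Group consecutive positions as follows.

- A *cell* has $h$ positions. The first $p$ are its *ports*, and the others form its *body*.
- A *segment* has $g$ cells, and hence $M=g(h-p)$ body vertices.
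- A *block* has $K$ segments.

Use as many complete blocks as fit, and leave the remaining positions isolated. Let $N$ be the number of segments. For large $L$,

$$MN\ge(1-2\varepsilon)L,\qquad Z:=1+\ln N\sim\Lambda.$$

The graph has three kinds of edges.

1. Consecutive positions in a cell are joined.
2. Each block carries a copy of $H$ on its cells. An edge of $H$ from cell $A$ to cell $B$ becomes an edge from the last vertex of $A$ to a port of $B$. Different edges use different ports.
3. Each body vertex of segment $b$ performs $d-1$ independent *trials*. A trial selects a segment $a<b$ with probability $w_{b-a}/Z$ and adds an edge to that vertex from a uniformly random body vertex of $a$. With the remaining probability it does nothing.

Equation 7 shows that the trial probabilities sum to at most one. All edges point to the right, and all indegrees are at most $d$.

### E.3 A Property of the Random Edges

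A *profile* assigns numbers $\mathrm{lo}(a),\mathrm{hi}(a)\in[L]$ to some of the segments. There are at most $(L^2+1)^N\le e^{3N\Lambda}$ profiles. Each defines a set of *reversed pairs*

$$\Gamma:=\{(a,b):\ a<b\text{ are both assigned and }\mathrm{hi}(b)<\mathrm{lo}(a)\}.$$

Give $(a,b)$ the weight $w_{b-a}$, and put $\kappa=2c/\varepsilon+2$. For each profile, fix in advance an inclusion-maximal $\Gamma'\subseteq\Gamma$ in which the pairs containing any one segment have total weight at most $\kappa$. Write $w(\Gamma')$ for the total weight of $\Gamma'$.

A trial *hits* if it produces an edge whose two segments form a pair in $\Gamma'$. The expected number of hits is

$$\mu:=(d-1)\,M\,w(\Gamma')/Z.$$

**Lemma 2 (Disjoint reversed edges).** *With probability $1-o(1)$, every profile with $w(\Gamma')\ge cN/2$ has at least $(1-2\varepsilon)\mu$ hits whose edges touch pairwise disjoint sets of cells.*

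*Proof.* Fix such a profile, and let $X$ be the largest number of hits with this disjointness property. The expected number of hits touching a given cell is at most $(d-1)(M/g)\kappa/Z\le dh\kappa/Z$. This is $o(1)$, because $h=O(\ln\Lambda)$ and $c=o(\Lambda/\ln\Lambda)$.

By independence, conditional on any one hit and its endpoints, the probability that another hit shares one of its two cells is $o(1)$. Thus $\mathbb EX\ge(1-o(1))\mu$, uniformly over profiles.

We use the following inequality of Boucheron et al. (2000). If $X$ is the size of the largest subfamily of a finite family of independent random variables having a given property, and that property is inherited by subfamilies, then for $t>0$,

$$\Pr[X\le\mathbb EX-t]\le\exp\big(-t^2/(2\,\mathbb EX)\big).$$

Our $X$ has this form. Taking $t=\varepsilon\,\mathbb EX$ gives $\Pr[X<(1-2\varepsilon)\mu]\le e^{-\varepsilon^2\mu/4}$ for large $L$. Since $M\ge\Lambda^3$, we have $\mu=\Omega(N\Lambda^2)$. A union bound over the $e^{3N\Lambda}$ profiles completes the proof. □

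Fix a graph $G$ for which the conclusion of Lemma 2 holds.

### E.4 From a Deletion Set to a Profile

Suppose $G-R$ has depth at most $T$. We may assume $|R|\le(d-1)cL/\Lambda$, since otherwise $R$ already satisfies the bound in Equation 17. Let $f$ be the level function of $G-R$. It takes values in $[T]$ and strictly increases along every surviving edge.

In each block, apply Lemma 1 to the set of cells that meet $R$. Call the cells on the resulting path *kept*, and all other cells *lost*. Then

$$\#\{\text{lost cells}\}\le(1+\varepsilon)|R|. \tag{18}$$

The path of cells lifts to a path in $G-R$ through all their body vertices. Hence $f$ strictly increases from left to right on the kept body vertices of each block.

The fraction of cells that are lost is $O(ch/\Lambda)=o(1)$. Call a segment *intact* if at least a $1-\varepsilon$ fraction of its cells are kept. All but $o(N)$ segments are intact.

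For an intact segment $a$, let $\mathrm{lo}(a)$ and $\mathrm{hi}(a)$ be the least and greatest values of $f$ on its kept body vertices. This defines a profile. With $M'=(1-\varepsilon)M$, consecutive intact segments of one block satisfy

$$\mathrm{hi}(a)<\mathrm{lo}(a+1),\qquad \mathrm{lo}(a)+M'\le\mathrm{lo}(a+1). \tag{19}$$

**Lemma 3 (Reversed weight).** *This profile satisfies $w(\Gamma')\ge(1-O(\sqrt\varepsilon))\,cN$.*

*Proof.* We may assume $w(\Gamma')<cN$. Call a segment *saturated* if its pairs in $\Gamma'$ have total weight above $\kappa-2=2c/\varepsilon$. Fewer than $\varepsilon N$ segments are saturated. All weights are below $2$, so by maximality $\Gamma'$ contains every pair of $\Gamma$ with two unsaturated ends.

Let $U$ be the set of segments $a$ such that $a-1$, $a$ and $a+1$ lie in one block and are all intact and unsaturated. Block boundaries exclude at most $2\varepsilon N$ segments. Each saturated or non-intact segment excludes at most three. Thus $|U|\ge\alpha N$ for large $L$, where $\alpha=1-6\varepsilon$. On $U$, define

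$$F(a):=1+\mathrm{lo}(a)/M'\in[1,Y],\qquad Y:=1+T/M'.$$

Suppose $a<b$ lie in $U$ and $F(b)<F(a)+1$. Equation 19 gives

$$\mathrm{hi}(b-1)<\mathrm{lo}(b)<\mathrm{lo}(a)+M'\le\mathrm{lo}(a+1).$$

Since $\mathrm{lo}(b)<\mathrm{lo}(a+1)$, the segments $a$ and $b$ lie in different blocks, and so $a+1<b-1$. Hence $(a+1,b-1)$ belongs to $\Gamma$. Its ends are unsaturated, so it belongs to $\Gamma'$. The map $(a,b)\mapsto(a+1,b-1)$ is injective and does not decrease weight. Therefore $w(\Gamma')\ge W(F)$.

Put $\theta=Y/N$. Since $MN\ge(1-2\varepsilon)L$ and $S=o(N)$, we have $\theta/\alpha\le(1+O(\varepsilon))/S<1-\sqrt\varepsilon$ for small $\varepsilon$. Proposition 1, with the substitution $y=\alpha Nu$, gives

$$W(F)\ge N\alpha^2\int_{\theta/\alpha}^{1}\varphi(u)\,\frac{1-u}{1-\alpha u}\,du.$$

For $u\le1-\sqrt\varepsilon$, the last fraction is at least $1-6\sqrt\varepsilon$. Because $\varphi(u)\le1/u$, we also have

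$$\int_{\theta/\alpha}^{1-\sqrt\varepsilon}\varphi(u)\,du\ge c-O(\sqrt\varepsilon).$$

The lemma follows because $c$ is bounded away from zero. □

### E.5 Counting the Deletions

For small $\varepsilon$, Lemma 3 shows that Lemma 2 applies to this profile. We obtain at least $(1-2\varepsilon)\mu$ edges that join reversed pairs of segments and touch pairwise disjoint sets of cells.

Each of these edges touches a lost cell. Otherwise an edge $j\to i$ joining a pair $(a,b)\in\Gamma$ would survive in $G-R$ while satisfying

$$f(i)\le\mathrm{hi}(b)<\mathrm{lo}(a)\le f(j),$$

which is impossible. Equation 18 and Lemma 3 now give

$$(1+\varepsilon)|R|\ \ge\ (1-2\varepsilon)(d-1)\frac{M\,w(\Gamma')}{Z}\ \ge\ \big(1-O(\sqrt\varepsilon)\big)(d-1)\frac{cL}{\Lambda}.$$

This proves Equation 17. Letting $\varepsilon\to0$ completes the proof of Theorem 2. □
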